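# The exact exponent of constraint-side compactness for local inequalities in binary quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider binary quadratic problems with $p$ disjoint assignment constraints of fixed length, and their objective-independent linear or semidefinite formulations in standard form, of size $\exp(p^{o(1)})$. Fix a valid inequality on a bounded number of variables. We show that either $O(p^2)$ equations suffice to imply all of its copies, or the least number is $p^{s+o(1)}$ for an integer $s\ge3$. This integer is the first level of an explicit hierarchy that proves the inequality. For linear formulations the hierarchy is the iterated compact linearization, that is, the Sherali–Adams hierarchy. For semidefinite formulations it is a new one, which constrains only part of the moment matrix. Every integer $s\ge 3$ occurs. For odd $q$ we give an inequality on $q$ binary variables whose exponent is $q$ for linear formulations and $q/2+O(\sqrt{q\log q})$ for semidefinite ones, while the Lasserre hierarchy in its usual form uses $\Theta(p^{q+1})$ equations.

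**Keywords:** binary quadratic problem – linearization – extended formulation – semidefinite programming.

## 1 Introduction

Binary Quadratic Problems (BQPs) are commonly solved by introducing a variable for each product and bounding the optimum with a convex relaxation. The number of equations in the relaxation largely determines its cost. It is the order of a simplex basis, the order of the normal equations of an interior point method, and the number of Lagrange multipliers.

Liberti (2007) made this number the design criterion, under the name of *constraint-side compactness*. Extending Frieze and Yadegar (1983), he multiplied assignment constraints by variables, in order to obtain a linearization with fewer constraints and better bounds than that of Fortet (1960). Mallach (2018a) corrected the conditions for its validity and then treated more general linear constraints (Mallach, 2018b). Liberti also observed that compactness and tightness may conflict. This leaves a basic question. If additional variables are cheap, how tight can a formulation with a given number of constraints be?

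In this paper we answer the question for objectives and inequalities that involve few of the $p$ assignment constraints, which we take to be disjoint and of fixed length. The formulation may not depend on the objective, as that of Glover (1975) does. For each $s\ge2$ we describe a linear formulation $L_s$ and a semidefinite formulation $M_s$ with $O(p^s)$ equations. Take any formulation with $p^{s+1-\Omega(1)}$ equations and size $\exp(p^{o(1)})$. We prove that on almost every small set of assignment constraints it is no tighter than $M_s$, up to a vanishing error. If it is linear, it is no tighter than $L_s$. Thus the attainable strength rises in steps, at integer powers of $p$.

The closest earlier results concern extended formulations (Yannakakis, 1991). Chan et al. (2016) compared all small linear relaxations with the hierarchy of Sherali and Adams (1990). Lee et al. (2015) compared all small semidefinite relaxations with that of Lasserre (2001). Exponential bounds were recently obtained by Kothari and Lin (2026) and by Pelleriti and Pokutta (2026). These works bound the number of sign-constrained variables or the order of the matrix, and treat equations as free. They give no obstruction here, because a large enough polynomial size implies all valid inequalities on a fixed number of variables.

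We borrow from the first two papers the plan of approximating the factors of a certificate by functions of few variables or of low degree. Our contribution is a dimension argument that bounds the number of equations, and the hierarchy $M_s$ that matches the bound. Relaxations between the levels of the Lasserre hierarchy have been proposed before (Chen et al., 2021), but to our knowledge $M_s$ is new.

Section 2 defines the formulations. Section 3 introduces the hierarchies and proves their optimality. Section 4 treats graph partitioning, shows that all exponents occur, and shows that $M_s$ can need only about the square root of the number of equations used by the classical hierarchies.

Throughout the paper: (a) logarithms are natural; (b) matrices are real, with the trace inner product and the Frobenius norm; (c) expectations over labellings are uniform.

## 2 Linearizations and formulations

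There are $p$ *groups* and $k\ge2$ *labels*. The binary variables satisfy
$$\forall i\le p\qquad \sum_{u\le k}x_{iu}=1. \tag{1}$$
For each pair $\{i,i'\}$ in a given set $E$ there are product variables $w_{iu,i'u'}=x_{iu}x_{i'u'}$. The vector $(x,w)$ has $d=pk+|E|k^2$ coordinates. Feasible points correspond to labellings $z\in[k]^p$, and $k=2$ is the unconstrained BQP. The compact linearization consists of (1), non-negativity, and the equations
$$\sum_{u\le k}w_{iu,i'u'}=x_{i'u'} \tag{2}$$
for all $u'$ and both orientations of each pair in $E$.

In general, a *formulation* consists of:

- a positive semidefinite matrix variable $Y$;
- scalar variables $y_j$, each with arbitrary, possibly infinite, bounds;
- $r$ linear equations in $(Y,y)$;
- an affine map from $(Y,y)$ to $\mathbb R^d$.

The image $Q$ of the solution set is the *relaxation*, and it must contain every feasible point. The *size* $N$ is the order of $Y$ plus the number of scalar variables. We write
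$$t=1+\log N,\qquad R=r+d.$$
The formulation is *linear* if $Y$ is absent. Bounds on scalar variables are not counted in $r$. Any other linear inequality costs one equation and a slack variable. A linear matrix inequality costs one equation per entry, and several matrix variables can be placed on the diagonal of $Y$.

An affine function $\ell(x,w)$ is *supported* on a set $T$ of groups if it involves no group outside $T$. Its values at the feasible points define a function $f_\ell:[k]^T\to\mathbb R$. A formulation *implies* $\ell\ge0$ if this inequality holds on $Q$.

For each labelling $z$, fix a solution $(Y(z),y(z))$ that maps to the corresponding feasible point. The number of equations enters our proofs only through the following form of duality.

**Lemma 1.** *There is a linear space $\mathcal V$ of dimension at most $R$ with the following property. If the formulation implies $\ell\ge0$, then there are $(U,\xi)\in\mathcal V$ with $U\succeq0$ and a constant $\varphi_0\ge0$ such that*
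$$f_\ell(z)=\langle U,Y(z)\rangle+\varphi_0+\sum_j\varphi_j(z), \tag{3}$$
*where each $\varphi_j$ is non-negative and differs from $\xi_jy_j(z)$ by a constant.*

*Proof.* Restrict $Y$ to the sum of the ranges of the matrices $Y(z)$. The restricted formulation still implies $\ell\ge0$. The average of the points $(Y(z),y(z))$ is feasible and has a positive definite matrix part, and all other constraints are polyhedral. By Slater's theorem, we can add a combination of the equations to $\ell$ and obtain a function $\langle U,Y\rangle+\xi^{\mathsf T}y+\xi_0$ that is non-negative whenever $Y\succeq0$ and $y$ satisfies its bounds. Hence $U\succeq0$, and each $\xi_jy_j$ is bounded below on its interval. Subtracting these minima gives (3). The pair $(U,\xi)$ lies in the span of the linear parts of the $r$ equations and the $d$ coordinates of the affine map. □

## 3 Optimal hierarchies

Let $\chi_0=1,\chi_1,\dots,\chi_{k-1}$ be an orthonormal basis of the real functions on $[k]$. Since $\sum_m\chi_m^2=k$, we have $\chi_m^2\le k-1$ for $m\ne0$. For $a\in\{0,\dots,k-1\}^p$ put $\chi_a(z)=\prod_i\chi_{a_i}(z_i)$, and write
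$$|a|=|\operatorname{supp}a|,\qquad S(a,b)=\operatorname{supp}a\cup\operatorname{supp}b .$$
A function has *degree* at most $s$ if it is a combination of the $\chi_a$ with $|a|\le s$.

A *kernel* on a set $T$ of groups is a symmetric function
$$W(z,z')=\sum_{a,b}\kappa_{ab}\,\chi_a(z)\chi_b(z'),\qquad z,z'\in[k]^T.$$
It is positive semidefinite exactly when its coefficient matrix $\kappa$ is. We call $W$ *$s$-local* if it is a sum of functions that each depend on at most $s$ of the pairs $(z_i,z_i')$. Equivalently, $\kappa_{ab}=0$ whenever $|S(a,b)|>s$.

For $s\ge2$ we define two cones of functions on $[k]^T$:

- $\Lambda_s$ consists of the sums of non-negative functions that each depend on at most $s$ groups;
- $\Sigma_s$ consists of the diagonals $z\mapsto W(z,z)$ of positive semidefinite $s$-local kernels.

Their members have degree at most $s$. Rank-one kernels show that $\Sigma_s$ contains $\Lambda_s$ and all squares of functions of degree at most $s/2$. Both cones are closed: the first is polyhedral, and for the second we have $\operatorname{tr}\kappa=\mathbb E\,W(z,z)$. We put
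$$v^{\rm lin}_s(f)=\sup\{v: f-v\in\Lambda_s\},\qquad v^{\rm sdp}_s(f)=\sup\{v: f-v\in\Sigma_s\}.$$

The linear formulation $L_s$ iterates (2). It has a variable $w_{S,u}\ge0$ for each set $S$ of at most $s$ groups and each $u\in[k]^S$. Its equations are $w_\emptyset=1$ and
$$\forall\, |S|<s,\ u\in[k]^S,\ i\notin S\qquad \sum_{u'\le k}w_{S\cup\{i\},(u,u')}=w_{S,u}.$$
Thus $L_2$ is the compact linearization with all products present.

The semidefinite formulation $M_s$ has a free variable $\mathcal L(\chi_a)$ for each $|a|\le s$. These variables define a linear functional $\mathcal L$ on the functions of degree at most $s$. There is also a matrix $X\succeq0$ indexed by the $a$ with $|a|\le s$. The equations are $\mathcal L(1)=1$ and
$$\forall\, a,b\text{ with }|S(a,b)|\le s\qquad X_{ab}=\mathcal L(\chi_a\chi_b). \tag{4}$$
The point $(x,w)$ is obtained by applying $\mathcal L$ to its coordinates, viewed as functions of $z$. For fixed $k$ and $s$, the matrix has $\Theta(p^{2s})$ entries, of which only $O(p^s)$ occur in an equation.

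**Proposition 1.** *For fixed $k$ and $s\ge2$, the formulations $L_s$ and $M_s$ have size $O(p^s)$ and $O(p^s)$ equations. They imply $\ell\ge v_s^{\rm lin}(f_\ell)$ and $\ell\ge v_s^{\rm sdp}(f_\ell)$, respectively, for every $\ell$.*

*Proof.* The counts are immediate, and evaluation at a labelling gives a solution of either system. A solution of $L_s$ is a consistent family of distributions on the sets of at most $s$ groups. It therefore defines a linear functional that is non-negative on $\Lambda_s$. For $M_s$, let $h\in\Sigma_s$ have a kernel with coefficient matrix $\kappa$. Then $\mathcal L(h)=\langle\kappa,X\rangle\ge0$ by (4). □

The main result is a converse.

**Theorem 1.** *Let $s,q\ge2$ and $0<\varepsilon<1$. Consider a formulation with relaxation $Q$, and put $\mu=(qk/\varepsilon)^{30s}\,t$. Let $T$ be a random set of at most $q$ groups such that*
$$\forall\, S\text{ with }|S|>s\qquad R\,\mu^{|S|}\Pr(S\subseteq T)\le1. \tag{5}$$
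*Then, with probability at least $1-\varepsilon$, every $\ell$ supported on $T$ with $0\le f_\ell\le1$ satisfies*
$$\inf_Q\ell\le v_s^{\rm sdp}(f_\ell)+\varepsilon .$$
*If the formulation is linear, the same holds with $v_s^{\rm lin}$.*

We treat the scalar and matrix parts of (3) separately. In Sections 3.1 and 3.2 we fix $0<\delta<1$ and a random set $T$ of at most $q$ groups such that
$$\forall\, S\text{ with }|S|>s\qquad R\,\lambda^{|S|}\Pr(S\subseteq T)\le1,\qquad\text{where }\lambda=3456\,t\,q^2k^4\delta^{-4}. \tag{6}$$
Only sets $T$ of positive probability are considered.

### 3.1 Scalar variables

**Lemma 2.** *For each $T$, let non-negative functions $\varphi_j=\xi_jy_j+\mathrm{const}$ be given, with $\sum_j\varphi_j\le1$. Suppose that the vectors $\xi=\xi(T)$ lie in a space of dimension at most $R$. Then, with probability at least $7/8$, there is $h\in\Lambda_s$ on $T$ with*
$$\mathbb E\,\Big|\sum_j\mathbb E[\varphi_j\mid z_T]-h\Big|\le5\delta .$$

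*Proof.* Constant functions $y_j$ contribute non-negative constants, so we ignore them. After affine changes independent of $T$, each $y_j$ has minimum $0$, maximum $1$ and mean $m_j\le1/2$. Then $|\xi_j|\le1$. Moreover $\varphi_j\ge\xi_jy_j$ if $\xi_j\ge0$, and $\varphi_j\ge|\xi_j|(1-y_j)$ otherwise. Hence the vector $\omega$ with entries $\omega_j=\xi_jm_j$ satisfies
$$\sum_j|\omega_j|\le\sum_j\mathbb E\varphi_j\le1.$$
Call $j$ *light* if $m_j<\delta/N$, and *heavy* otherwise. The light indices have $\sum|\omega_j|\le\delta$.

For a heavy $j$ and a set $J$ of groups, let $\rho_J=\mathbb E[y_j/m_j\mid z_J]$. This is a probability density bounded by $N/\delta$. Choose $J=J_j$ to maximize
$$\mathbb E[\rho_J\log\rho_J]-\delta^2|J|/(2q).$$
Comparison with the empty set gives $|J_j|\le2q\delta^{-2}\log(N/\delta)\le2qt\delta^{-3}$. Comparison with $J\cup T$ shows that the relative entropy of $\rho_{J\cup T}$ with respect to $\rho_J$ is at most $\delta^2/2$. By Pinsker's inequality, $\mathbb E|\rho_{J\cup T}-\rho_J|\le\delta$. Averaging out the groups outside $T$, we get
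$$\mathbb E|\rho_T-\rho_{T\cap J_j}|\le\delta\qquad\text{for every }T. \tag{7}$$

Among the vectors $\omega(T)$, choose a basis of their span with largest volume (a barycentric spanner, see Awerbuch and Kleinberg, 2008). By Cramer's rule, every $\omega(T)$ has coefficients in $[-1,1]$ in this basis. Let $\pi_j$ be the sum of the absolute values of the $j$-th entries of the basis vectors. Then $|\omega_j(T)|\le\pi_j$ for all $T$, and $\sum_j\pi_j\le R$.

Let $\eta(T)$ be the sum of $|\omega_j|$ over the heavy $j$ with $|T\cap J_j|>s$. A union bound over the $(s+1)$-subsets of $J_j$, together with (6), gives
$$\mathbb E_T\,\eta\le\sum_{j\text{ heavy}}\pi_j\,\frac{|J_j|^{s+1}}{R\lambda^{s+1}}\le\Big(\frac{2qt}{\delta^3\lambda}\Big)^{s+1}\le\frac\delta8 .$$
So $\eta\le\delta$ with probability at least $7/8$.

Put $T_j=T\cap J_j$ if $j$ is heavy and this set has at most $s$ elements, and $T_j=\emptyset$ otherwise. Then $h=\sum_j\mathbb E[\varphi_j\mid z_{T_j}]$ lies in $\Lambda_s$. The error in term $j$ is at most $\delta|\omega_j|$ in the first case, by (7), and at most $2|\omega_j|$ in the second. The total is at most $\delta+2\delta+2\eta$. □

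### 3.2 The matrix variable

We first show that, after a few groups are averaged out, the square root of a matrix function depends only weakly on each remaining group.

**Lemma 3.** *Let $Y(z)\succeq0$ have order at most $N$ and trace at most $1$, and let $\theta_1,\dots,\theta_p\ge0$. There is a set $I$ of groups with $\sum_{i\notin I}\theta_i\le t$ such that*
$$\Psi=\big(\mathbb E[Y\mid z_I]\big)^{1/2}=\sum_a\chi_a\Psi_a\qquad\text{satisfies}\qquad \sum_a|a|\,\|\Psi_a\|^2\le\sum_i\theta_i .$$

*Proof.* We use a form of Klein's inequality. If $A,B\succeq0$ and the range of $B$ contains that of $A$, then
$$\operatorname{tr}(A\log A-A\log B-A+B)\ge\|A^{1/2}-B^{1/2}\|^2. \tag{8}$$
To verify it, expand both sides over pairs of eigenvectors of $A$ and $B$, weighted by their squared inner products. This reduces (8) to the scalar case, which follows from $\log u\ge1-1/u$ with $u=\sqrt{A/B}$.

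Write $Y_I=\mathbb E[Y\mid z_I]$ and $H(I)=-\mathbb E\operatorname{tr}(Y_I\log Y_I)$, so that $0\le H(I)\le t$. Choose $I$ to maximize $H(I)-\sum_{i\notin I}\theta_i$. Comparison with the set of all groups gives $\sum_{i\notin I}\theta_i\le t$. For $i\in I$, comparison with $I\setminus\{i\}$ and (8) give
$$\theta_i\ge H(I\setminus\{i\})-H(I)\ge\mathbb E\big\|Y_I^{1/2}-Y_{I\setminus\{i\}}^{1/2}\big\|^2\ge\sum_{a:\,a_i\ne0}\|\Psi_a\|^2 .$$
The last step holds because $Y_{I\setminus\{i\}}$ does not depend on $z_i$. Now sum over $i\in I$. □

**Lemma 4.** *For each $T$, let $U=U(T)\succeq0$ satisfy $\langle U,Y(z)\rangle\le1$ for all $z$. Suppose that these matrices lie in a space of dimension at most $R$. Then, with probability at least $1/4$, there is $h\in\Sigma_s$ on $T$ with*
$$\mathbb E\,\big|\,\mathbb E[\langle U,Y\rangle\mid z_T]-h\,\big|\le\big((qk)^s+3\big)\delta .$$

*Proof.* **Step 1: a factor of low degree.** Let $\bar U=\mathbb E_TU$. Replace $Y$ by $\bar U^{1/2}Y\bar U^{1/2}$ and $U$ by $\bar U^{-1/2}U\bar U^{-1/2}$, using the pseudo-inverse. The range of $\bar U$ contains that of every $U$, so the inner products are unchanged. We now have $\operatorname{tr}Y(z)\le1$ and $\mathbb E_TU\preceq\mathrm{Id}$.

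Apply Lemma 3 with $\theta_i=4t\Pr(i\in T)$. Then
$$T\subseteq I \tag{9}$$
holds with probability at least $3/4$, and $\sum_a|a|\,\|\Psi_a\|^2\le4tq$. Put
$$D=16tq/\delta^2,\qquad \Phi=\sum_{|a|\le D}\chi_a\Psi_a.$$
The function $\Phi$ does not depend on $T$. We have
$$\mathbb E_T\mathbb E_z\|(\Psi-\Phi)U^{1/2}\|^2\le\sum_{|a|>D}\|\Psi_a\|^2\le\delta^2/4.$$
Hence, with probability at least $3/4$,
$$\mathbb E_z\|(\Psi-\Phi)U^{1/2}\|^2\le\delta^2. \tag{10}$$

**Step 2: coordinates for the certificate.** Consider the kernel
$$W(z,z')=\langle\Phi(z)U^{1/2},\Phi(z')U^{1/2}\rangle .$$
Its coefficients are $\kappa_{ab}=\operatorname{tr}(\Psi_aU\Psi_b)$ for $|a|,|b|\le D$, and zero otherwise. Thus $\kappa$ is positive semidefinite, depends linearly on $U$, and has trace at most $\mathbb E_z\langle U,Y\rangle\le1$.

We expand $W$ in the functions
$$e_{ab}(z,z')=\prod_{i\in S(a,b)}\big(\chi_{a_i}(z_i)\chi_{b_i}(z_i')-\mathbf 1[a_i=b_i]\big).$$
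Each factor has absolute value at most $k$, and has mean zero when $z_i=z_i'$ is uniform. Multiplying out gives
$$W=\sum_{a,b}\gamma_{ab}\,e_{ab},\qquad \gamma_{ab}=\sum_{c:\ \operatorname{supp}c\,\cap\, S(a,b)=\emptyset}\kappa_{a+c,\,b+c}. \tag{11}$$

Write $a\sqsubseteq a'$ if $a$ is obtained from $a'$ by setting some entries to zero. By $\kappa\succeq0$ and the Cauchy–Schwarz inequality,
$$\gamma_{ab}^2\le\sum_{a'\sqsupseteq a}\kappa_{a'a'}\sum_{b'\sqsupseteq b}\kappa_{b'b'}.$$
If $|a'|,|b'|\le D$, then
$$\sum_{a\sqsubseteq a',\ b\sqsubseteq b'}(6D)^{-|S(a,b)|}\le\Big(1+\frac3{6D}\Big)^{2D}\le3,$$
because the sum factors over the at most $2D$ groups of $S(a',b')$. Therefore, for every $T$,
$$\sum_{a,b}(6D)^{-|S(a,b)|}\gamma_{ab}^2\le3. \tag{12}$$

**Step 3: the dimension argument.** The vectors with entries $(6D)^{-|S(a,b)|/2}\gamma_{ab}$ are images of the matrices $U(T)$ under one linear map. So they span a space of dimension at most $R$. Let $\pi_{ab}$ be the diagonal entries of the orthogonal projector onto this space. These numbers do not depend on $T$, and (12) gives
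$$\sum_{a,b}\pi_{ab}\le R,\qquad \gamma_{ab}^2\le3(6D)^{|S(a,b)|}\pi_{ab}.$$

Let $\sum^*$ range over the pairs with $S(a,b)\subseteq T$ and $|S(a,b)|>s$, and put
$$\eta(T)=\sum\nolimits^{*}k^{|S(a,b)|}\,|\gamma_{ab}|.$$
We have $\sum^*(qk^2)^{-|S(a,b)|}\le(1+1/q)^q\le3$. The Cauchy–Schwarz inequality then gives
$$\eta^2\le3\sum\nolimits^{*}(qk^4)^{|S(a,b)|}\gamma_{ab}^2\le9\sum\nolimits^{*}(6Dqk^4)^{|S(a,b)|}\pi_{ab}.$$
Since $6Dqk^4/\lambda=\delta^2/36$, condition (6) yields $\mathbb E_T\,\eta^2\le\delta^2/4$. Hence, with probability at least $3/4$,
$$\eta\le\delta. \tag{13}$$

**Step 4: a local certificate.** With probability at least $1/4$, all of (9), (10) and (13) hold. Fix such a $T$. Average $W$ over uniform $z_i=z_i'$ for all $i\notin T$. The result is a positive semidefinite kernel $W_T$ on $T$, and by (11),
$$W_T=\sum_{S(a,b)\subseteq T}\gamma_{ab}\,e_{ab}.$$

The diagonal of $W_T$ is $\mathbb E[\,\|\Phi U^{1/2}\|^2\mid z_T]$. By (9), the function to be approximated is $\mathbb E[\,\|\Psi U^{1/2}\|^2\mid z_T]$. Both have mean at most $1$. By (10) and the Cauchy–Schwarz inequality, their mean absolute difference is at most $2\delta$.

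Write $W_T=W'+W''$, where $W'$ collects the terms with $|S(a,b)|\le s$. By (13), $|W''|\le\delta$ everywhere, so its coefficient matrix has norm at most $\delta$. The coefficient matrix of $W'$ is therefore $\succeq-\delta\,\mathrm{Id}$. Since $W'$ is $s$-local, its rows and columns with $|a|>s$ vanish. It follows that
$$W'(z,z')+\delta\sum_{\operatorname{supp}a\subseteq T,\ |a|\le s}\chi_a(z)\chi_a(z')$$
is positive semidefinite and $s$-local. Let $h$ be its diagonal. The last sum has at most $(qk)^s$ terms, so $\mathbb E|h-W_T(z,z)|\le\delta+(qk)^s\delta$. □

### 3.3 Relaxation strength

*Proof of Theorem 1.* Put $\beta=(qk^2)^s$. A function $f$ of degree at most $s$ on at most $q$ groups is a sum of at most $(qk)^s$ multiples of basis functions. Each term depends on at most $s$ groups and has absolute value at most $k^s\,\mathbb E|f|$. Hence
$$f+\beta\,\mathbb E|f|\in\Lambda_s. \tag{14}$$

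Write $v_s$ for the bound in the statement, and suppose that the conclusion fails with probability greater than $\varepsilon$. Condition $T$ on failure, and set $\delta=\varepsilon/(2\beta^3)$. Since $qk\ge4$,
$$\lambda\le(qk)^{24s+12}\varepsilon^{-4}\,t\le\varepsilon\mu.$$
So (5) implies (6) for the conditioned distribution.

For each $T$ choose $\ell$ such that $v=\inf_Q\ell$ exceeds $v_s(f_\ell)+\varepsilon$. By (14), $-\beta\le v\le\min f_\ell$. Thus $g=(f_\ell-v)/(1+\beta)$ takes values in $[0,1]$, and Lemma 1 represents it in the form (3). The two parts of this representation satisfy the hypotheses of Lemmas 2 and 4. As $7/8+1/4>1$, both conclusions hold for some $T$.

For this $T$, take conditional expectations given $z_T$ in (3). We obtain $h\in\Sigma_s$ with
$$\mathbb E|g-h|\le\big((qk)^s+8\big)\delta\le\beta\delta.$$
If the formulation is linear, then $h\in\Lambda_s$. Applying (14) to $g-h$ shows that $g+\beta^2\delta$ lies in the same cone. Therefore
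$$v\le v_s(f_\ell)+(1+\beta)\beta^2\delta\le v_s(f_\ell)+\varepsilon,$$
a contradiction. □

If $T$ is a uniform $q$-subset, then $\Pr(S\subseteq T)\le(q/p)^{|S|}$. In that case (5) follows from the single condition
$$R\,(\mu q/p)^{s+1}\le1. \tag{15}$$

**Corollary 1.** *Fix $k$, $s\ge2$ and $0<\alpha\le1$. There is $\nu>0$ such that the following holds for large $p$. Let a formulation have $r\le p^{s+1-\alpha}$ and $N\le\exp(p^\nu)$. Then, for all but a fraction $p^{-\nu}$ of the sets $T$ of $\lfloor p^\nu\rfloor$ groups, its lower bound on every $\ell$ supported on $T$ with $0\le f_\ell\le1$ exceeds that of $M_s$ by at most $p^{-\nu}$. For linear formulations the same holds with $L_s$.*

*Proof.* Take $q=\lfloor p^\nu\rfloor$ and $\varepsilon=p^{-\nu}$. The left side of (15) is $O(p^{-\alpha+(s+1)(60s+2)\nu})$, which tends to zero for small $\nu$. Apply Theorem 1 and Proposition 1. □

### 3.4 Compactness

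Let $\ell\ge0$ be a valid inequality on $q\ge2$ groups. Its *copies* are obtained by moving it to other groups. Its *linear level* is the least $s\ge2$ with $f_\ell\in\Lambda_s$, and its *semidefinite level* is the least $s\ge2$ with $f_\ell\in\Sigma_s$. Both are at most $q$ and are independent of $p$.

**Corollary 2.** *Fix $k$ and a valid inequality on $q$ groups, of semidefinite level $s$. There is $c>0$ such that the following hold.*

*(a) All copies are implied by a formulation of polynomial size with $O(p^s)$ equations.*

*(b) If $s\ge3$, $p\ge q$ and all products are present, every formulation that implies all copies has*
$$r\ge c\Big(\frac{p}{1+\log N}\Big)^{s}-d .$$
*Among formulations of size $\exp(p^{o(1)})$, the least number of equations is therefore $p^{s+o(1)}$.*

*(c) If $s=q\ge3$, every formulation that implies copies on $m$ distinct $q$-sets has $r\ge c\,m/(1+\log N)^q-d$.*

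*The same statements hold for linear formulations and the linear level.*

*Proof.* Part (a) is Proposition 1. For the rest, scale so that $f_\ell\le1$. The cones are closed, so $v_{s-1}(f_\ell)<-\varepsilon$ for some fixed $\varepsilon\in(0,1)$. Hence the hypothesis of Theorem 1 at level $s-1$ must fail for every random set that always carries an implied copy. For (b), take a uniform $q$-subset, so that (15) fails and $R>(p/(\mu q))^s$. For (c), take $T$ uniform among the $m$ sets, so that $R\mu^q>m$. □

## 4 Applications

Corollary 2 reduces a question about all formulations on $p$ groups to a computation on $q$ groups. We carry this out in three cases. When $k=2$ we write the labels as $z_i\in\{0,1\}$, and put $|z|=\sum_iz_i$ and $\sigma_i=2z_i-1$.

### 4.1 Graph partitioning

Here groups are vertices and labels are clusters. The cut variables are $\Delta_{ii'}=1-\sum_uw_{iu,i'u}$. Two standard families of cuts are the triangle inequalities $\Delta_{12}\le\Delta_{13}+\Delta_{23}$ and, for $k=2$, the pentagonal inequalities $(\sigma_1+\dots+\sigma_5)^2\ge1$.

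**Proposition 2.** *The triangle inequality has semidefinite level 3 for every $k$. The pentagonal inequality has semidefinite level 5.*

*Proof.* We use two facts about a positive semidefinite $(q-1)$-local kernel $W$ on $q$ groups. First, $W(z,\cdot)=0$ whenever $W(z,z)=0$. Second, if two values of $(z_i,z_i')$ are chosen for each $i$, the alternating sum of $W$ over the resulting $2^q$ points is zero. Below, one of the two values is always $(0,0)$, and we list the other.

For the triangle inequality, restrict to two labels and exchange them at vertex 3. These operations preserve $\Sigma_2$, and the slack becomes $(|z|-1)(|z|-2)$. The choice $(1,0),(0,1),(0,1)$ gives $W(0,0)=0$, whereas the slack at $0$ is $2$.

The pentagonal slack is a positive multiple of $(|z|-2)(|z|-3)$. Suppose that this function is the diagonal of a positive semidefinite 4-local kernel. By averaging, we may assume that the kernel is invariant under permutations of the groups. Let $e_i$ denote the unit vectors. Then $W(0,0)=6$ and $W(e_i,e_i)=2$. Put $A=W(0,e_i)$ and $B=W(e_i,e_{i'})$ for $i\ne i'$.

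The choice $(1,0),(1,0),(0,1),(0,1),(0,1)$ gives $6-5A+6B=0$. The choice $(1,0),(1,0),(0,1),(0,1),(1,1)$ gives $6-4A+4B-2=0$. Hence $B=-1$, and $\sum_{i,i'}W(e_i,e_{i'})=10-20<0$. This is a contradiction. □

By Corollary 2(c), any $m$ pentagonal inequalities on distinct vertex sets require $\Omega(m/\log^5p)-d$ equations in every formulation of polynomial size. Listing them one by one is thus optimal up to logarithmic factors and the additive term $d$. The same holds for triangle inequalities when $k$ is fixed.

Side constraints can be handled by projecting onto a set of vertices all of whose labellings extend to feasible partitions. For non-empty clusters, any $p-k$ vertices will do. For clusters of size at most $\lceil p/k\rceil$, any $\lfloor p/k\rfloor$ vertices will do. So the exponents 3 and 5 for the full families also hold in these variants.

### 4.2 Clique inequalities

Let $k=2$. The clique inequalities (Padberg, 1989) are $(|z|-m)(|z|-m-1)\ge0$ for integers $m$. For odd $q$ they include $(\sum_{i\le q}\sigma_i)^2\ge1$.

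We use the following result of Grigoriev (2001) and Laurent (2003). *For odd $q\ge3$ there is a linear functional $\mathcal G$ on the functions of degree at most $q-1$ on $\{\pm1\}^q$ such that*
$$\mathcal G(1)=1,\qquad \mathcal G\Big(\big(\textstyle\sum_i\sigma_i\big)^2\Big)=0,\qquad \mathcal G(P^2)\ge0\ \text{ whenever }\deg P\le\tfrac{q-1}2 . \tag{16}$$
Every member of $\Sigma_s$ is a sum of squares of functions of degree at most $s$. Hence $(\sum_i\sigma_i)^2\ge\vartheta$ has semidefinite level at least $(q+1)/2$ for every $0<\vartheta\le1$.

**Proposition 3.** *Every integer $s\ge3$ is the semidefinite level of a clique inequality, and the linear level of a clique inequality.*

*Proof.* Suppose that the restrictions of $g$ to $z_1=0$ and $z_1=1$ lie in $\Sigma_{s'}$, with kernels $W_0$ and $W_1$. The kernel $\sum_u\mathbf 1[z_1=z_1'=u]\,W_u$ shows that $g\in\Sigma_{s'+1}$. The analogous statement for $\Lambda_{s'}$ is clear. Thus a variable can always be fixed so that the level drops by at most one.

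By (16), there is a clique inequality of level at least $s$. Fix its variables one at a time in this way. Each restriction is a clique inequality, and the level is 2 when two variables remain. So it equals $s$ at some stage. □

### 4.3 All inequalities on $q$ groups

The formulation $L_q$ is exact on every set of $q$ groups and has $\Theta(p^q)$ equations. We show that $M_s$ is nearly exact on these sets at a much lower level. The proof is a version of the polynomial kernel method (Slot and Laurent, 2023), applied to the sparse Gram matrix of Fawzi et al. (2016). The additional observation is that the resulting kernel is local.

**Theorem 2.** *Let $\ell$ be supported on $q$ groups, with $0\le f_\ell\le1$. If $s\ge2$ and $s\ge(1-1/k)q$, then*
$$v_s^{\rm sdp}(f_\ell)\ge\min f_\ell-2(qk)^2\exp\Big(-\frac2q\big(s-(1-1/k)q\big)^2\Big).$$

*Proof.* Identify the labels with $\mathbb Z_k$, and let $\zeta$ be a primitive $k$-th root of unity. Write
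$$g=f_\ell-\min f_\ell=\sum_{|c|\le2}\hat g(c)\,\zeta^{c\cdot z}.$$
There are at most $(qk)^2$ terms, and $|\hat g(c)|\le1$. The function $P(z)=\sum_{|a|<s}\zeta^{a\cdot z}$ is real, so the kernel
$$W(z,z')=k^{-q}\,\mathbb E_u\big[g(u)P(z-u)P(z'-u)\big]=k^{-q}\sum_{|a|,|b|<s}\hat g(a-b)\,\zeta^{a\cdot z-b\cdot z'}$$
is real and positive semidefinite.

In a non-zero term, $a$ and $b$ differ in at most two positions. So either $\operatorname{supp}b$ has at most one element outside $\operatorname{supp}a$, or it contains $\operatorname{supp}a$. In both cases $|S(a,b)|\le s$. Hence $W$ is $s$-local.

The diagonal of $W$ is $h=\sum_c\rho_c\,\hat g(c)\zeta^{c\cdot z}$, where $\rho_c$ is the probability that $|a|<s$ and $|a-c|<s$ for uniform $a\in\mathbb Z_k^q$. With $\tau=\Pr(|a|\ge s)$ we have $1-2\tau\le\rho_c\le1$. Taking real parts, $g-h$ is a sum of at most $(qk)^2$ functions of at most two groups, each bounded by $2\tau$ in absolute value. Hence $g+2(qk)^2\tau\in\Sigma_s$. Finally, $|a|$ is binomial with mean $(1-1/k)q$, and Hoeffding's inequality bounds $\tau$ as required. □

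For $k=2$, the leading term $q/2$ cannot be lowered at accuracy $1/(2q^2)$, and linear formulations cannot reach it.

**Corollary 3.** *Let $k=2$, let all products be present, and fix an odd $q\ge3$. Consider the formulations of size $\exp(p^{o(1)})$ that imply all copies of*
$$(\sigma_1+\dots+\sigma_q)^2\ge\tfrac12. \tag{17}$$
*Among linear ones, the least number of equations is $p^{q+o(1)}$. Among semidefinite ones it is $p^{s+o(1)}$, where $s$ is an integer with*
$$\frac{q+1}2\le s\le\Big\lceil\frac q2+\sqrt{2q\log(2q)}\,\Big\rceil .$$

*Proof.* By Corollary 2 it suffices to bound the levels. The lower bound on $s$ follows from (16). For $q=3$ the exponent needs a separate check, since Corollary 2(b) requires level at least 3. In this case define $\mathcal L(1)=1$, $\mathcal L(\sigma_i)=0$ and $\mathcal L(\sigma_i\sigma_{i'})=-1/2$. Choose unit vectors $b_\emptyset,b_1,b_2,b_3$ with these inner products. The moments on each pair of variables come from a probability distribution, so for each pair we can add a vector $b_{ii'}$ having the prescribed inner products with itself, $b_\emptyset$, $b_i$ and $b_{i'}$. The Gram matrix satisfies (4) at level 2, and $\mathcal L$ violates (17). So $s=3$.

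For the upper bound, apply Theorem 2 to $f=(\sum_i\sigma_i)^2/q^2$, whose minimum is $1/q^2$. At the stated level the error is at most $8q^2(2q)^{-4}=1/(2q^2)$.

For the linear level, give each set of $q-1$ variables the uniform distribution on sign vectors with sum zero. These distributions agree on overlaps, by symmetry, so they define a functional that is non-negative on $\Lambda_{q-1}$. Its value on $\sigma_i\sigma_{i'}$ is $-1/(q-2)$. Its value on $(\sum_i\sigma_i)^2$ is then $q-q(q-1)/(q-2)<0$. So the linear level is $q$. □

By (16), the Lasserre hierarchy does not imply (17) before order $(q+1)/2$. In its usual form, that relaxation has $\Theta(p^{q+1})$ equations. For large $q$, the formulation $M_s$ thus roughly halves the exponent of both classical hierarchies.

## 5 Conclusion

We have determined, up to logarithmic factors, how many equations a polynomial-size formulation needs in order to imply all copies of a fixed inequality of level at least 3. Iterating the compact linearization attains the optimal exponent among linear formulations. The partially constrained moment matrix (4) attains it among semidefinite formulations, and can be far more compact.

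The lower bounds concern objective-independent formulations with disjoint assignment constraints, tested on objectives that involve few groups. They do not exclude better bounds on particular objectives that involve all groups, and we claim nothing about budgets below $p^2$. We have not determined the semidefinite level of the exact inequality $(\sum_{i\le q}\sigma_i)^2\ge1$ for odd $q\ge7$, nor tested $M_s$ computationally.
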